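# Sharp Efficiency Bounds for Multivariate S-estimators with a Unimodal Score Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Croux, Dehon and Yadine showed that in dimension $p\ge2$ an S-estimator with a 50% breakdown point can have Gaussian efficiency arbitrarily near 100%. Their score functions have two humps, whereas the customary redescending scores have one. We prove that the second hump cannot be avoided. For every $p\ge2$ and every breakdown point, we determine the supremum of the Gaussian efficiency over unimodal scores, for location and for shape. At 50% breakdown the bound for location is $\pi/4$ if $p=2$ and $8/(3\pi)$ if $p=3$. These are the efficiencies of the spatial median, and they are not attained. For $p\ge4$ the bound exceeds the efficiency of the spatial median and is attained by an explicit score, unique up to a factor.

**Keywords:** Breakdown point, Efficiency, Redescending score, S-estimator, Spatial median.

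## 1 Introduction

The S-estimator of location and scatter of a sample $x_1,\dots,x_n\in\mathbb R^p$ is the pair $(t,C)$, with $C$ positive definite, that has the smallest $\det C$ among those satisfying
$$\frac1n\sum_{i=1}^n\rho\Big(\sqrt{(x_i-t)^tC^{-1}(x_i-t)}\Big)=b \tag{1.1}$$
(Davies 1987; Lopuhaä 1989). The constant $b$ is fixed by consistency. The loss $\rho$, or its derivative, the score $\psi$, therefore determines both the breakdown point and the efficiency.

Hössjer (1992) proved that in regression, which corresponds to $p=1$, a 50% breakdown point limits the Gaussian efficiency to about 33%. Croux (1994) found no such limit for univariate scale, and Croux, Dehon and Yadine (2011) found none for location and shape when $p\ge2$. Their scores have a tall narrow peak near the origin, drop almost to zero, and then rise and fall a second time.

The customary scores rise once and fall once. This is true of the biweight, Hampel's three-part score, Andrews' sine, the skipped mean and the translated biweight of Rocke (1996). Efficiencies for particular families of scores are studied by Riani et al. (2014), Maronna and Yohai (2017) and Lopuhaä (2024), among others. We know of no multivariate bound that covers all unimodal scores. The question is whether the theorem of Croux et al. (2011) can be strengthened to produce a score of the customary form and, if not, how much efficiency such a score can have.

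We show that a bound of Hössjer's type reappears in every dimension, and we find its exact value. The unimodal functions do not form a convex set, and the solution is the better of two unrelated candidates. One is a degenerate limit that imitates the spatial median. The other is the formal solution of Croux et al. with its first hump and its valley replaced by their average. For location at 50% breakdown, the first is better for $p=2,3$ and the second for all $p\ge4$. In particular, a bivariate S-estimator of location with a unimodal score and 50% breakdown always has Gaussian efficiency below $\pi/4\approx78.5\%$, and this constant cannot be lowered.

Section 2 formulates the problem and Section 3 solves it at the normal model. Section 4 gives numerical values. Section 5 identifies the elliptical models at which unimodal scores can approach full efficiency for location. The proofs are in the appendices.

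## 2 Notations and preliminary results

Throughout, $p\ge2$ and $0<\varepsilon\le1/2$. Until Section 5 the model is $N(0,I_p)$. Let $f_j$, $F_j$ and $\mu_j$ be the density, distribution function and mean of the $\chi_j$ distribution. The Mahalanobis distance $Y$ has distribution function $G=F_p$. We identify scores that agree almost everywhere, and impose two conditions.

**(A)** $\rho(r)=\int_0^r\psi$, where $\psi\ge0$ is bounded, nonzero and has bounded support.

**(U)** For some $m\ge0$, called a mode, $\psi$ is nondecreasing on $(0,m)$ and nonincreasing on $(m,\infty)$.

Condition (A) is that of Croux et al. (2011). Like them, we measure breakdown and efficiency by the formulas of Davies (1987) and Lopuhaä (1989). The breakdown point is $\min(\alpha,1-\alpha)$, where $\alpha=E\rho(Y)/\rho(\infty)$. Following Hössjer (1992), put
$$D(r)=1-\varepsilon-G(r),\qquad L(\psi)=\int_0^\infty\psi(r)D(r)\,dr=E\rho(Y)-\varepsilon\rho(\infty).$$
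A breakdown point of at least $\varepsilon$ implies $L(\psi)\ge0$. If $L(\psi)=0$, the breakdown point equals $\varepsilon$. We write $c_\varepsilon$ for the zero of $D$.

The efficiencies for location and for shape are
$$\frac{(E\,Y\psi(Y))^2}{p\,E\psi^2(Y)}\qquad\text{and}\qquad\frac{(E\,Y^3\psi(Y))^2}{p(p+2)\,E\,Y^2\psi^2(Y)} .$$
To treat them together, let $q=p$ for location and $q=p+2$ for shape. Write $f=f_q$, $F=F_q$ and $\Lambda(r)=r$, and take inner products and norms in $L^2(f)$. Then
$$\mathrm{Eff}(\psi)=\frac{\langle\psi,\Lambda\rangle^2}{\|\psi\|^2\|\Lambda\|^2}=\frac1q\max_{\lambda>0}Q(\lambda\psi),\qquad Q(\psi)=2\langle\psi,\Lambda\rangle-\|\psi\|^2=q-\|\psi-\Lambda\|^2. \tag{2.1}$$
We want to find
$$E^*(p,\varepsilon)=\sup\{\mathrm{Eff}(\psi):\ \psi\text{ satisfies (A) and (U) and has breakdown point at least }\varepsilon\}.$$

A constant score gives in (2.1) the value
$$e_q=\frac{\mu_q^2}{q}=\frac2q\left(\frac{\Gamma((q+1)/2)}{\Gamma(q/2)}\right)^2,$$
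which is the Gaussian efficiency of the spatial median in dimension $q$ (Brown 1983). If $\psi$ is nonincreasing, Chebyshev's association inequality gives $\langle\psi,\Lambda\rangle\le\mu_q\langle\psi,1\rangle\le\mu_q\|\psi\|$. Hence
$$\mathrm{Eff}(\psi)\le e_q\quad\text{for nonincreasing }\psi,\text{ with equality only for constant }\psi. \tag{2.2}$$

## 3 Optimal unimodal scores

Without (U), the Lagrangian $Q+2kL$ is maximized by the positive part of
$$u_k(r)=r+k\,h(r),\qquad h=D/f .$$
This is the function used by Croux et al. (2011). It has a pole at the origin, which they cut off. We average over the pole instead. Put
$$\bar u_k(r)=\frac1{F(r)}\int_0^ru_kf,\qquad x_k=\inf\{r>0:\ u_k(r)>\bar u_k(r)\}.$$
Call $k>0$ *admissible* if this set is nonempty and $u_k(x_k)>0$. For admissible $k$ define
$$\psi_k(r)=\begin{cases}u_k(x_k)&\text{if }0<r\le x_k,\\ \max(u_k(r),0)&\text{if }r>x_k.\end{cases} \tag{3.1}$$

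**Proposition 1** *Each $\psi_k$ satisfies (A) and (U). At most one admissible $k$ solves $L(\psi_k)=0$.*

When this solution exists, we denote the corresponding score by $\psi^*$.

**Theorem 1** *At the normal model, for $p\ge2$ and $0<\varepsilon\le1/2$, and for both location and shape,*
$$E^*(p,\varepsilon)=\max\{e_q,\ \mathrm{Eff}(\psi^*)\}<1,$$
*where the second term is omitted if $\psi^*$ does not exist. The supremum is attained if and only if $\psi^*$ exists and $\mathrm{Eff}(\psi^*)\ge e_q$. The optimal scores are then the positive multiples of $\psi^*$.*

The value $e_q$ is approached by scores consisting of a narrow peak at the origin and a long constant stretch. The peak secures the breakdown point at almost no cost in variance, but (U) prevents the score from rising again. The score $\psi^*$ gives up the peak in order to follow the increase of $\Lambda$. The next theorem compares the two.

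**Theorem 2** *Let $\varepsilon=1/2$, at the normal model.*

*(i) For location, $E^*=\pi/4$ if $p=2$ and $E^*=8/(3\pi)$ if $p=3$. Neither value is attained.*

*(ii) For location and every $p\ge4$, the score $\psi^*$ exists and $E^*=\mathrm{Eff}(\psi^*)>e_p$.*

*(iii) For shape and $p=2,3,4,5$, the values of $E^*$ are $9\pi/32$, $128/(45\pi)$, $75\pi/256$ and $512/(175\pi)$. None is attained.*

As $p$ grows, $1-e_q$ is of order $1/p$. The efficiency lost by the best unimodal score is exponentially small, and the exponent can be computed.

**Theorem 3** *Fix $0<\varepsilon\le1/2$. Let $I(t)=(t-1-\log t)/2$ and $\eta(\xi)=(1+(1-\varepsilon)\xi)/\varepsilon$, and let $\xi_\varepsilon$ be the unique solution in $(0,1)$ of $I(\xi)=I(\eta(\xi))$. At the normal model, for both location and shape,*
$$\lim_{p\to\infty}-\frac1p\log\big(1-E^*(p,\varepsilon)\big)=I(\xi_\varepsilon).$$
*For $\varepsilon=1/2$ we have $\xi_\varepsilon=2/(e^2-1)$ and $I(\xi_\varepsilon)\approx0.237$.*

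## 4 Numerical Illustrations

Table 1 compares the bounds with the biweight. Without (U), the supremum would be 100% in every column. With (U), the biweight can still be improved considerably, but the usual target of 95% is out of reach in these dimensions.

**Table 1:** Gaussian efficiencies (%) at 50% breakdown. The biweight values are from Croux et al. (2011).

| | | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|---|
| Location | Biweight | 58.0 | 72.2 | 80.0 | 84.6 |
| | $E^*$ | 78.5 | 84.9 | 88.8 | 92.8 |
| Shape | Biweight | 37.7 | 57.9 | 70.3 | 77.8 |
| | $E^*$ | 88.4 | 90.5 | 92.0 | 93.1 |

The entries 88.8 and 92.8 come from numerical integration of (3.1) and are not used in the proofs. For $p=4$ the optimal location score has $k\approx0.26$, is constant up to about $1.6$, and vanishes beyond about $3.6$. It only narrowly exceeds $e_4\approx88.4\%$.

In the plane, much of the gap between the biweight and $\pi/4$ is due to the peak at the origin. Appendix B shows that at 50% breakdown every score that is nondecreasing on $(0,1)$, whether unimodal or not, has location efficiency below 68% for $p=2$.

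## 5 Discussion

The obstruction is not special to the normal model. Consider a density $g(\|x\|^2)$, where $g$ is positive, bounded and continuously differentiable on $(0,\infty)$, with $g'<0$. Let $\Lambda_g(r)=-2rg'(r^2)/g(r^2)$ and assume $E\Lambda_g^2(Y)<\infty$. The location efficiency is the first expression in (2.1), with $\Lambda_g$ in place of $\Lambda$ and with $f$ and $G$ the density and distribution function of $Y$.

**Theorem 4** *Under these assumptions, let $p\ge2$ and $0<\varepsilon\le1/2$. For location, $E^*(p,\varepsilon)=1$ if and only if $\Lambda_g$ is nonincreasing. If $\Lambda_g$ is unimodal or increasing, then sums of two scores satisfying (A) and (U) can have breakdown point $\varepsilon$ and efficiency arbitrarily near 1.*

Thus at the normal model and at every multivariate $t$ model, one hump is too few and two are enough. For the power exponential family $g(t)\propto\exp(-t^\beta/2)$, one hump is enough exactly when $\beta\le1/2$.

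For shape at 50% breakdown, Theorems 2 and 3 show that $E^*=e_q$ for $p\le5$ and $E^*>e_q$ for all large $p$. Theorem 1 gives the value for every $p$, but we have not proved where the change occurs. Our results concern only the breakdown point and the asymptotic variance, and we make no claim about the bias of $\psi^*$ under contamination.

## A Appendix

This appendix proves Proposition 1 and Theorem 1. Let $\mathcal U_m$ be the convex cone of nonnegative functions in $L^1(dr)\cap L^2(f)$ with mode $m$. Call $\psi$ *feasible* if it belongs to some $\mathcal U_m$ and $L(\psi)\ge0$. Up to null sets, the nonempty level sets $\{\psi>\lambda\}$, $\lambda>0$, of $\psi\in\mathcal U_m$ are bounded intervals whose closures contain $m$. The function $\psi$ is the integral over $\lambda$ of their indicators.

Lemmas 1 and 2 use only that $G$ is a continuous, strictly increasing distribution function on $[0,\infty)$ and that $f$ is a positive continuous density with $f(r)=O(r)$ at zero. They therefore also apply to the models of Section 5.

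**Lemma 1** *Let $\psi$ satisfy (A). There are bounded nonincreasing functions $\phi_n\ge0$ of bounded support with $\|\phi_n\|\to0$ and $L(\psi+\phi_n)=0$. If $\psi$ is nonincreasing or feasible, then $\psi+\phi_n$ can be taken unimodal, so that $E^*\ge\mathrm{Eff}(\psi)$.*

*Proof.* If $L(\psi)\ge0$, add $\lambda1_{(0,y)}$ with $y$ large and $\lambda=L(\psi)/|\int_0^yD|$. This makes $L$ zero and preserves any mode smaller than $y$. Moreover $\lambda\to0$ as $y\to\infty$.

If $L(\psi)<0$, first add a large fixed multiple of
$$\zeta_\delta(r)=\frac{1_{(0,1)}(r)}{\max(r,\delta)\log(1/\delta)},$$
a simple form of the peak of Croux et al. (2011). As $\delta\to0$ we have $L(\zeta_\delta)\to1-\varepsilon$ and $\|\zeta_\delta\|^2=O(1/\log(1/\delta))$. We are then in the first case, and a nonincreasing $\psi$ has remained nonincreasing. □

**Lemma 2** *Every sequence of feasible functions of norm one has a subsequence that converges weakly in $L^2(f)$ to a nonnegative function that is nonincreasing or feasible.*

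*Proof.* Let $\psi_n$ have mode $m_n$. Since $L(\psi_n)\ge0$, some level interval $(x,y)$ has $\int_x^yD\ge0$. Then $x<c_\varepsilon$, so $\int_0^yD\ge0$. This bounds $y$, and hence $m_n$, uniformly in $n$. We may assume $m_n\to m$.

By monotonicity and $\|\psi_n\|=1$, the $\psi_n$ are eventually uniformly bounded on each compact subset of $(0,\infty)\setminus\{m\}$. By Helly's theorem a subsequence converges almost everywhere, and therefore weakly, to a function $\psi$ with mode $m$. If $m=0$, then $\psi$ is nonincreasing.

If $m>0$, the $\psi_n$ are also eventually uniformly bounded on $(0,m/2)$. For $y>\max(c_\varepsilon,m)$, bounded convergence on $(0,m/2)$ and weak convergence on $(m/2,y)$ give
$$\int_0^y\psi D=\lim\int_0^y\psi_nD\ge\liminf L(\psi_n)\ge0 .$$
Since $D(\infty)=-\varepsilon$, letting $y\to\infty$ shows that $\psi$ is integrable and $L(\psi)\ge0$. □

**Lemma 3** *There is a $z>0$ such that $h''>0$ on $(0,z)$ and $h''<0$ on $(z,\infty)$. Consequently, for $k>0$, either $u_k$ is strictly decreasing, or there are $0<r_1<z<r_2$ such that $u_k'>0$ on $(r_1,r_2)$ and $u_k'<0$ outside $[r_1,r_2]$.*

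*Proof.* Put $\nu=q-1$ and $v=-f'/f=r-\nu/r$. Put $a=f_p/f$, which equals $1$ for location and $p/r^2$ for shape. Then $h'=hv-a$ and
$$h''=(v^2+v')(h-w),\qquad w=\frac{a'+av}{v^2+v'},\qquad (D-wf)'=-(a+w'-wv)f. \tag{A.1}$$
With $t=r^2$ and $N=(t-\nu)^2+t+\nu$ we have $v^2+v'=N/t>0$. Differentiation gives, for location,
$$w=\frac{r(t-\nu)}N,\qquad a+w'-wv=\frac{2t(t+3\nu)}{N^2}>0,$$
and for shape,
$$w=\frac{p(t-\nu-2)}{rN},\qquad a+w'-wv=\frac{2p(6t^2-3\nu t+\nu^2+3t+\nu)}{tN^2}>0 .$$
So $(h-w)f=D-wf$ decreases strictly from $1-\varepsilon$ to $-\varepsilon$, which proves the first claim. The second follows because $u_k'$ increases strictly and then decreases strictly, while $u_k(0+)=\infty$ and $u_k(\infty)=-\infty$. □

*Proof of Proposition 1.* Let $T_k=(u_k-\bar u_k)F$. Then $T_k(0+)=0$ and $T_k'=u_k'F$. If $T_k$ is positive somewhere, the second alternative of Lemma 3 holds. In that case $x_k$ is the only zero of $T_k$ in $(0,r_2)$; it is simple and exceeds $r_1$. For admissible $k$, therefore, $\psi_k$ is continuous, has mode $r_2$, and vanishes beyond the zero $y_k>r_2$ of $u_k$. This gives (A) and (U). Note also that $\psi_k$ is nondecreasing on $(0,z)$.

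Since $T_k$ is affine in $k$ and $T_0>0$, the values $k>0$ for which $T_k$ is positive somewhere form an open interval. On it $x_k$ is smooth in $k$, by the implicit function theorem. Write $M(k)=u_k(x_k)=\bar u_k(x_k)$ and $d=\int_0^{x_k}D$. The derivative of $\bar u_k$ with respect to $r$ vanishes at $x_k$, so $M'(k)=d/F(x_k)$. If $M(k)\le0$, then $d<0$ and so $M'(k)<0$. Hence $M$ cannot become positive again, and the admissible values form an interval.

On this interval $L(\psi_k)=Md+\int_{x_k}^{y_k}u_kD$. On differentiating, the boundary terms cancel or vanish, and
$$\frac{\partial}{\partial k}L(\psi_k)=\frac{d^2}{F(x_k)}+\int_{x_k}^{y_k}\frac{D^2}f>0 . \qquad\square$$

**Lemma 4** *If $\psi$ maximizes $Q$ over all feasible functions and is not nonincreasing, then $\psi^*$ exists and $\psi=\psi^*$.*

*Proof. Step 1: a multiplier.* Fix a mode $m$ of $\psi$, necessarily positive. We claim that some element of $\mathcal U_m$ has $L>0$. Otherwise almost every level interval $(x,y)$ of $\psi$ has $\int_x^yD=0$, and so $x<c_\varepsilon$. Since $1_{(0,y)}\in\mathcal U_m$ and $L(1_{(0,y)})=\int_0^xD$, this forces $x=0$. Then $\psi$ is nonincreasing, a contradiction.

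Slater's condition thus holds for the concave problem on $\mathcal U_m$. By the Lagrange multiplier theorem (Luenberger 1969, Section 8.3) there is a $k\ge0$ such that $kL(\psi)=0$ and $\psi$ maximizes $Q+2kL$ on $\mathcal U_m$.

*Step 2: first order conditions.* These are the cumulative sum conditions of isotonic regression (Robertson et al. 1988), which we derive directly. Let
$$P(r)=\int_m^r(u_k-\psi)f,\qquad r\ge0 .$$
Adding small multiples of $1_{(x,m)}$ or $1_{(m,y)}$ to $\psi$ shows that $P\ge0$ on $[0,m]$ and $P\le0$ on $[m,\infty)$. Rescaling $\psi$ shows that $\int\psi(u_k-\psi)f=0$. Writing $\psi$ as the integral of its level sets, we find that $P$ vanishes at both ends of almost every level interval.

Let $S$ be the set of $r>0$ having no neighbourhood on which $\psi$ is constant. It is closed in $(0,\infty)$. By continuity $P=0$ on $S$, and $P(0)=0$ if $\psi(0+)>0$.

A point $r\in S$ with $r<m$ is a local minimum of $P$. The one-sided derivatives of $P$ give $\psi(r+)\le u_k(r)\le\psi(r-)$, and monotonicity turns these into equalities. The case $r>m$ is symmetric. Using also the one-sided derivatives at $m$, we obtain
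$$\psi(r\pm)=u_k(r)\quad\text{for }r\in S\setminus\{m\},\qquad \psi(m\pm)\ge u_k(m). \tag{A.2}$$

*Step 3: the mode is unique.* Suppose the modes form an interval $[m_1,m_2]$ with $m_1<m_2$. Then $\psi$ is constant on $(m_1,m_2)$, and $m_2\in S$. Apply Steps 1 and 2 to each $m\in(m_1,m_2)$. By (A.2), $\psi$ is continuous. As it is not constant, $S$ is infinite and contains a point where $h\ne0$. At that point (A.2) determines $k$, so $k$ does not depend on $m$. Hence $\int_m^{m_2}(u_k-\psi)f=0$ for all $m\in(m_1,m_2)$, and $u_k$ is constant on this interval. This is impossible, by Lemma 3 if $k>0$ and trivially if $k=0$.

*Step 4: the mode is $r_2$.* Suppose $\psi$ is constant just to the left of $m$. Uniqueness of the mode implies that $\psi(m-)<\psi(m+)$, and then that $\psi$ is not constant just to the right of $m$. So $S$ accumulates at $m$ from the right, and (A.2) gives $\psi(m+)=u_k(m)\le\psi(m-)$, a contradiction. The same argument applies with the sides exchanged.

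Thus $S$ accumulates at $m$ from both sides. It follows that $\psi$ is continuous on $(0,\infty)$, that $\psi(m)=u_k(m)$, and that $u_k\le u_k(m)$ on $S$. As $u_k$ is piecewise strictly monotone, it has a local maximum at $m$. Therefore $k>0$, $L(\psi)=0$ and $m=r_2$.

*Step 5: identification.* Since $\psi=u_k$ on $S$, and $\psi$ is bounded and nonnegative, $S$ has a least point $x$ and a greatest point $y$, with $0<x<r_2<y$. On $(0,x]$ we have $\psi=u_k(x)$. On $[y,\infty)$ we have $\psi=0$, by integrability.

If $u_k(x)=0$, then $L(\psi)=0$ forces $x<c_\varepsilon$, where $u_k$ is positive. Hence $u_k(x)>0$. So $P(0)=P(x)=0$, which says that $T_k(x)=0$. It follows that $x>r_1$, $T_k(r_2)>0$ and $x=x_k$, and $k$ is admissible.

Finally, $u_k$ takes the same value at both ends of any bounded gap of $S$. It is strictly monotone on $[x,r_2]$ and on $[r_2,y]$, and $r_2\in S$, so there are no gaps. Thus $S=[x,y]$ and $\psi=\psi_k$. □

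*Proof of Theorem 1.* Let $\tilde E\ge E^*$ be the supremum of Eff over nonzero feasible functions. Lemma 1, applied to $1_{(0,y)}$ with $y\to\infty$, gives $E^*\ge e_q$. If $\psi^*$ exists, then $E^*\ge\mathrm{Eff}(\psi^*)$ by Proposition 1.

Suppose $\tilde E>e_q$, and apply Lemma 2 to a normalized maximizing sequence. The limit has norm at most one, and the inner products with $\Lambda$ converge, so its efficiency is at least $\tilde E$. By (2.2) it is not nonincreasing, so it is feasible. By (2.1) a multiple of it maximizes $Q$, and Lemma 4 gives $\tilde E=\mathrm{Eff}(\psi^*)$.

In all cases, then, $\tilde E=E^*=\max\{e_q,\mathrm{Eff}(\psi^*)\}$. This is less than one, because neither a constant nor $\psi^*$ is proportional to $\Lambda$. A score that satisfies (A) and attains $E^*$ is not nonincreasing, by (2.2). By Lemma 4 it is a multiple of $\psi^*$. □

*Remark.* Requiring smoothness does not lower $E^*$. Each score used above to approach $E^*$ lies in a cone $\mathcal U_m$, $m>0$, on which $L$ takes both signs. The smooth members of $\mathcal U_m$ with compact support in $(0,\infty)$ are dense in it for the norm of $L^1(dr)\cap L^2(f)$. We can therefore approximate the score by two such members with $L$ of opposite signs, and take their convex combination with $L=0$.

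## B Appendix

This appendix proves Theorems 2, 3 and 4. The entries of Tables 2 and 3 are rounded values of closed expressions in chi densities and distribution functions. They follow from the identities
$$\int_0^xrf=\mu_qF_{q+1}(x),\qquad\int_0^xr^2f=qF_{q+2}(x),$$
$$\int_0^xD=xD(x)+\mu_pF_{p+1}(x),\qquad\int_0^x2rD=x^2D(x)+pF_{p+2}(x).$$

*Proof of Theorem 2, (i) and (iii).* Choose $k>0$ and $1\le x<c$ such that
$$h(x)>w(x),\qquad u_k(x)\le\bar u_k(x),\qquad c^2\ge q,\qquad u_k(c)\le0. \tag{B.1}$$
By (A.1), the first condition says that $x<z$. Let $\psi$ satisfy (A), have $L(\psi)\ge0$, and be nondecreasing on $(0,x)$. This includes every positive multiple of $\psi^*$.

On $(0,x)$ the function $u_k-\bar u_k(x)$ is convex, changes sign once from positive to negative, and has integral zero against $f$. Hence $\int_0^x\psi u_kf\le\bar u_k(x)\int_0^x\psi f$. On $[c,\infty)$ we have $(u_kf)'=(q-r^2)f-kf_p<0$, so $u_k\le0$ there. Completing squares gives
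$$Q(\psi)\le Q(\psi)+2kL(\psi)=\int_0^\infty(2\psi u_k-\psi^2)f\le\bar u_k(x)^2F(x)+\int_x^c(r^2f+2krD)+k^2\int_x^c\frac{D^2}f .$$
Call the first two terms on the right $W_1$ and $W_2$. For the third, in the notation of Lemma 3,
$$(D^2/f)''=f\,\big[(hv-a)^2+a^2-2ha'+h^2v'\big].$$
This is positive for location, where $a'=0$. For shape, the last three terms in the bracket sum to $(a+2h/r)^2+h^2(1+(\nu-4)/r^2)$, which is nonnegative because $\nu\ge3$ and $r\ge1$. So $D^2/f$ is convex on $[x,c]$, and the trapezoidal rule overestimates its integral. Let $W_3$ be $k^2$ times the trapezoidal sum with four equal subintervals. By (2.1),
$$q\,\mathrm{Eff}(\psi)\le W_1+W_2+W_3 .$$

**Table 2:** Upper bounds for $\varepsilon=1/2$.

| $p,q$ | $k$ | $x$ | $c$ | $h(x)$ | $w(x)$ | $\bar u_k(x)$ | $u_k(c)$ | $W_1$ | $W_2$ | $W_3$ | Sum below | $\mu_q^2$ |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
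| 2, 2 | 0.55 | 1.0 | 2.6 | 0.176 | 0 | 1.130 | −0.3 | 0.503 | 0.567 | 0.289 | 1.36 | 1.571 |
| 3, 3 | 0.4 | 1.4 | 3.2 | 0.138 | −0.014 | 1.477 | −0.8 | 0.914 | 1.258 | 0.309 | 2.49 | 2.546 |
| 2, 4 | 1.0 | 1.4 | 3.0 | −0.242 | −0.719 | 2.430 | −0.3 | 1.516 | 0.207 | 0.821 | 2.55 | 3.534 |
| 3, 5 | 0.8 | 1.8 | 3.4 | −0.260 | −0.588 | 2.610 | −0.2 | 2.295 | 1.055 | 0.678 | 4.03 | 4.527 |
| 4, 6 | 0.6 | 2.2 | 3.8 | −0.342 | −0.398 | 2.597 | −0.3 | 2.938 | 1.805 | 0.553 | 5.30 | 5.522 |
| 5, 7 | 0.4 | 2.4 | 4.2 | −0.297 | −0.395 | 2.632 | −0.4 | 2.991 | 3.065 | 0.403 | 6.47 | 6.519 |

In each row of Table 2, (B.1) holds and the sum is less than $\mu_q^2=qe_q$. So $\mathrm{Eff}(\psi^*)<e_q$ whenever $\psi^*$ exists, and Theorem 1 gives (i) and (iii). The first row also gives the bound of 68% in Section 4. □

*Proof of Theorem 2, (ii).* By Lemma 1 and Theorem 1 it suffices to find a feasible $\psi$ that satisfies (A) and has $Q(\psi)>\mu_p^2$. For $p=4$ and $p=5$ take the unimodal step functions of Table 3.

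**Table 3:** Step scores, equal to zero outside the listed intervals.

| $p$ | Interval | $\psi$ | $\int f$ | $\int rf$ | $\int D$ |
|---|---|---|---|---|---|
| 4 | (0, 1.8) | 1.67 | 0.4815 | 0.6335 | 0.6668 |
| | (1.8, 2.2) | 1.95 | 0.2144 | 0.4274 | −0.0369 |
| | (2.2, 3.2) | 2.23 | 0.2675 | 0.6900 | −0.3621 |
| | (3.2, 3.5) | 1.60 | 0.0210 | 0.0699 | −0.1426 |
| 5 | (0, 2.4) | 1.90 | 0.6697 | 1.1689 | 0.7616 |
| | (2.4, 3.8) | 2.60 | 0.3172 | 0.9054 | −0.5377 |

For $p=4$ we get $L>0.005$ and $Q>3.539$, while $\mu_4^2=9\pi/8<3.535$. For $p=5$ we get $L>0.04$ and $Q>4.58$, while $\mu_5^2<4.53$.

For $p\ge6$ write $\mu=\mu_p$ and $c=\sqrt{3p}$, and take
$$\psi(r)=\tfrac15(4\mu+r)\,1_{(0,c)}(r).$$
Put $\sigma^2=p-\mu^2$ and $\tau=E[Y^2;Y>c]=p\Pr(\chi^2_{p+2}>3p)$. The inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$ for $x\ge0$ (Watson 1959) gives $\mu_j^2>j-1/2$. Together with $\mu_p\mu_{p+1}=p$, this yields
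$$\frac6{13}\le\frac p{2p+1}\le\sigma^2\le\frac12 .$$
The logarithmic derivative of the $\chi^2_{p+2}$ density is at most $-1/3$ beyond $3p$. The tail probability is thus at most three times the density at $3p$, and Stirling's lower bound gives
$$\tau\le\tfrac32\sqrt{p/\pi}\,(3/e^2)^{p/2}<0.14 .$$
Therefore $\|\psi-\Lambda\|^2\le\frac{16}{25}\sigma^2+\tau<\sigma^2$, that is, $Q(\psi)>\mu^2$.

It remains to check feasibility. On $[0,c]$ we have $10\rho(r)=8\mu r+r^2$. Using $\mu\le Y/\sqrt3$ on $\{Y>c\}$ and $2\mu\sqrt p\le\mu^2+p$, we obtain
$$\begin{aligned}20L(\psi)&\ge16\mu^2+2p-2(1+8/\sqrt3)\tau-8\mu c-c^2\\&\ge(15-8\sqrt3)p-(16-4\sqrt3)\sigma^2-11.24\,\tau\\&\ge1.14p-6.12>0. \qquad\square\end{aligned}$$

*Proof of Theorem 3.* On $(0,1)$, $I(\xi)$ decreases from $\infty$ to $0$, while $I(\eta(\xi))$ is positive and increasing. So $\xi_\varepsilon$ is well defined. Write $\kappa=I(\xi_\varepsilon)$.

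Rescale by setting $\phi(s)=\psi(s\sqrt p)/\sqrt p$ and $D_p(s)=D(s\sqrt p)$. Then $L(\psi)=p\int\phi D_p$, and $D_p\to1_{(0,1)}-\varepsilon$ boundedly almost everywhere. For $0<\xi<1<\theta$ put
$$\ell(\xi,\theta)=\int_0^{\sqrt\theta}\max(s,\sqrt\xi)\,\big(1_{(0,1)}(s)-\varepsilon\big)\,ds=\frac\varepsilon2\big(\eta(\xi)-\theta\big).$$

Take $1<\theta<\eta(\xi_\varepsilon)$ and $\phi(s)=\max(s,\sqrt{\xi_\varepsilon})\,1\{s^2<\theta\}$. Since $\ell(\xi_\varepsilon,\theta)>0$, this score is feasible for large $p$. By Lemma 1, (2.1) and Chernoff's bound,
$$1-E^*\le\Pr(\chi_q^2<\xi_\varepsilon p)+\Pr(\chi^2_{q+2}>\theta p)\le e^{-p(I(\theta)+o(1))}.$$
Letting $\theta\uparrow\eta(\xi_\varepsilon)$ shows that the lower limit in the theorem is at least $\kappa$.

Conversely, suppose that for some $\gamma>0$ and infinitely many $p$ there is a feasible $\psi$ with $\|\psi-\Lambda\|^2\le qe^{-p(\kappa+2\gamma)}$. Let $\phi_p$ be its rescaling. Choose $\xi<\xi_\varepsilon$ and $\theta>\eta(\xi_\varepsilon)$ with $I\le\kappa+\gamma$ on $[\xi,\theta]$. The density of $\chi_q/\sqrt p$ is $e^{-p(I(s^2)+o(1))}$ uniformly on $J=[\sqrt\xi,\sqrt\theta]$. Hence $\phi_p(s)\to s$ in $L^2(J,ds)$, and almost everywhere on $J$ along a subsequence.

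Take points of convergence $s_1<s_2$ near $\sqrt\xi$ at which all the $\phi_p$ are continuous. Eventually $\phi_p(s_1)<\phi_p(s_2)$, so by unimodality $\phi_p\le\phi_p(s_1)$ on $(0,s_1)$. Also, $D_p<0$ beyond $\sqrt\theta$ for large $p$. Letting $p\to\infty$ and then $s_1\downarrow\sqrt\xi$ gives
$$\limsup\int\phi_pD_p\le\ell(\xi,\theta)<0,$$
which contradicts feasibility.

For $\varepsilon=1/2$ we have $\eta(\xi)=2+\xi$, and the equation for $\xi_\varepsilon$ becomes $(2+\xi)/\xi=e^2$. □

*Proof of Theorem 4.* If $E^*=1$, some sequence of feasible functions of norm one converges in $L^2(f)$ to $\Lambda_g/\|\Lambda_g\|$. By Lemma 2, $\Lambda_g$ is nonincreasing or integrable. It is not integrable, because $\int_1^y\Lambda_g=\log(g(1)/g(y^2))\to\infty$.

For the other statements, the functions $\min(\Lambda_g,y)1_{(0,y)}$ satisfy (A) and converge to $\Lambda_g$ in $L^2(f)$ as $y\to\infty$. If $\Lambda_g$ is nonincreasing, so are they, and Lemma 1 gives $E^*=1$. If $\Lambda_g$ is unimodal or increasing, they satisfy (U). Lemma 1 then supplies a nonincreasing second summand of arbitrarily small norm that makes the breakdown point equal to $\varepsilon$. □
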